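\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\title{Deep orthogonal networks as Yang--Mills theories:\\ Langevin training in the continuum limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jefferson and Ramakrishnan described a deep network at initialization as a $(0+1)$-dimensional lattice gauge theory with discrete gauge group $S_N$, and proposed that training should supply a second dimension and a field strength. We construct the trained theory for their model with orthogonal weights, no biases, fixed width $N\geq3$, and a smooth nonlinearity of strength $1/L$ in each of $L$ layers. This includes the ordinary orthogonal tanh network with inputs of size $L^{-1/2}$. As $L\to\infty$, the permutation symmetry is enhanced to a local $O(N)$ symmetry. At fixed temperature $T>0$, and on every time window of length $O(1/L)$, Langevin training is close in total variation to two-dimensional Yang--Mills theory with a boundary term encoding the data. Wilson loops in this theory obey an area law for every data set. We then determine how the emergent symmetry breaks. Started in the equilibrium state of the Yang--Mills theory, on non-degenerate data which that theory cannot fit, the network departs from it after time $t$ by an amount of order $\min\{(t/L)^{1/3},(TL)^{-1},1\}$. The upper and lower bounds hold for all $t,T\geq0$, and match up to constant factors and an error $O(L^{-1/2})$.
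\end{abstract}

\section{Introduction}

Field theory has become a common language for the study of large neural networks, in particular through the NN/QFT correspondence \cite{HMS,RYH}. One branch of this program designs networks whose outputs realize a chosen field theory, recently including gauge fields \cite{FHH}. Another starts from a given network and seeks a field theory of its hidden layers \cite{GJ}.

In the second spirit, Jefferson and Ramakrishnan \cite{JR} observed that the freedom to permute the $N$ neurons of each layer is a gauge symmetry, with the weight matrices as link variables. Their theory describes initialization, and it differs from the gauge theories of physics in two ways. It is one-dimensional, so it has no plaquettes and the links have no dynamics. Its gauge group is discrete, so it has no evident continuum limit. They suggested that training would remove the first obstacle by adding a time direction. For the second they pointed to linear networks, or to activations designed to have a continuous symmetry \cite{Iqbal}. They also left open the role of the lattice spacing $a$.

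Here we show that both obstacles disappear for their nonlinear model, and we find the times and temperatures at which the resulting theory fails. We work at fixed width, without biases, in the continuum scaling $a=1/L$. The links are initialized as random orthogonal matrices, and are kept orthogonal during training except where stated. The training noise is isotropic, with temperature $T$. There are three results.

First, the gauge group is enhanced from $S_N$ to $O(N)$. If the links are within root-mean-square distance $\delta$ of their initial values, the network agrees with an exactly $O(N)$-invariant one up to $O(\sqrt{\delta+1/L})$ (theorem~\ref{thm:sym}). This holds however the links were chosen. It also covers unconstrained weights, provided that the activations, the partial products of the weights and their inverses stay bounded.

Second, at fixed $T>0$, training is described by two-dimensional Yang--Mills theory, with depth and training time as its coordinates (theorem~\ref{thm:YM}). The noise generates the plaquette action, and the data enter only through the Wilson line from input to output. The approximation holds in total variation on every time window of length $O(1/L)$, however late, and the theory has an area law whatever the data.

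Third, we obtain a sharp law for the breaking of the emergent symmetry (theorem~\ref{thm:break}). The invariant network only rotates its input and changes its length, so anything else must be learned by breaking the symmetry. Starting from the equilibrium state of the invariant theory, and for non-degenerate data that it cannot fit, the amount of breaking after time $t$ is of order
\begin{equation}
\Phi(t,T)=\min\left\{\left(\frac tL\right)^{1/3},\ \frac1{TL},\ 1\right\},
\label{eq:Phi}
\end{equation}
up to $O(L^{-1/2})$. At $T=0$ this is the learning curve of gradient flow. The symmetry is broken at order one precisely when $t\gtrsim L$ and $T\lesssim1/L$.

The closest earlier works are the following. Pfaff and Uhlenbeck \cite{PU} relate the continuum limit of deep \emph{linear} networks under gradient descent to the geometry of Yang--Mills theory. Holanda and Cunha \cite{HC} derive a classical $(1+1)$-dimensional field theory for the training of residual networks. Chizat \cite{Chizat} proves that residual networks with independently initialized blocks average over depth, at rate $L^{-1/2}$, for a fixed number of gradient steps. Our network is gauge equivalent to such a residual network, and the same averaging is our starting point. However, training acts here on ratios of consecutive block weights, which couples all the layers, and we follow it for arbitrarily long times. Orthogonal and nearly linear networks have been studied extensively as a route to trainability \cite{Saxe,PSG,Martens}. We know of no earlier derivation of the Yang--Mills measure from the training of a nonlinear network, nor of the law \eqref{eq:Phi}.

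Several ideas are borrowed. That terms violating a lattice gauge symmetry can wash out at large scales goes back to Foerster, Nielsen and Ninomiya \cite{FNN}. The counting behind \eqref{eq:Phi} is an Imry--Ma argument \cite{IM}. The square root in theorem~\ref{thm:sym} is familiar from empirical processes indexed by Sobolev balls \cite{vdG}, and we treat the Fokker--Planck equation as a transport equation in the manner of \cite{OV}.

The plan is as follows. In sec.~\ref{sec:model} we define the model and identify backpropagation with a Gauss law. Sec.~\ref{sec:sym} establishes the enhanced symmetry, sec.~\ref{sec:YM} the Yang--Mills limit, and sec.~\ref{sec:break} the law \eqref{eq:Phi}. Sec.~\ref{sec:disc} discusses what remains open. Appx.~\ref{app:diss} proves the main estimate for the lower bound, and appx.~\ref{app:nd} verifies non-degeneracy in our two examples.

\section{The lattice theory revisited: training dynamics}\label{sec:model}

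The covariantized structure equation of \cite{JR} is $h_\ell-W_\ell h_{\ell-1}=a\,(W_\ell\phi(h_{\ell-1})+b_\ell)$. We drop the biases, add an input link, and set $a=1/L$:
\begin{equation}
h_0=W_0x,\qquad h_\ell=W_\ell\big(h_{\ell-1}+a\phi(h_{\ell-1})\big)\quad(1\leq\ell\leq L),\qquad f_W(x)=h_L .
\label{eq:net}
\end{equation}
Here $x\in\mathbb R^N$ with $N\geq3$, and $\phi$ is smooth and acts componentwise. It may depend on $a$, provided that it converges to some $\phi_0$ locally uniformly with all derivatives as $a\to0$. We assume that for some constant $\kappa$,
\begin{equation}
|u+a\phi(u)|\leq(1+\kappa a)|u|\qquad\text{for all }u\in\mathbb R.
\label{eq:growth}
\end{equation}
There are two main examples.
\begin{itemize}
\item[(A)] $\phi=\Lambda\tanh$ for any fixed $\Lambda>0$. The case $\Lambda=1$ is that of \cite{JR}.
\item[(B)] $u+a\phi(u)=a^{-1/2}\tanh(a^{1/2}u)$, with $\phi_0(u)=-u^3/3$. Then $a^{1/2}h_\ell$ are the preactivations of the ordinary tanh network with input $a^{1/2}x$.\footnote{This scaling is hard to avoid with orthogonal weights and no biases. Since $\tanh^2u\leq u^2/(1+cu^2)$ for some $c>0$, concavity shows that the preactivations at layer $\ell$ have squared norm at most $N/(c\ell)$, for every input. The second half of any such network is therefore an instance of (B).}
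\end{itemize}
Given data $(x_p,y_p)$, $1\leq p\leq P$, the loss is $\Ls(W)=\frac12\sum_p|f_W(x_p)-y_p|^2$. Throughout, $c$ and $C$ are positive constants that depend on $N$, $\phi$ and the data, but not on $L$, $t$ or $T$, and $L$ is assumed to exceed such a constant. The matrix norm $\|\cdot\|$ is the Frobenius norm.

Let $G=O(N)$, with Haar measure $\dd Q$. A gauge transformation is $W_\ell\mapsto\Omega_\ell W_\ell\Omega_{\ell-1}^T$, with $\Omega_{-1}=\Omega_L=1$. It preserves $f_W$ if the $\Omega_\ell$ are permutations, but not for general $\Omega_\ell\in G$. We call the Wilson lines $Q_\ell=W_\ell\cdots W_0$ the \emph{frames}, with $Q_{-1}=1$. Define
\begin{equation}
F(Q,v)=Q^T\phi(Qv),\qquad \bar\phi(v)=\int_G F(Q,v)\,\dd Q .
\end{equation}
The \emph{invariant network} $\bar f_W$, with loss $\bar\Ls$, is obtained by replacing $\phi$ with $\bar\phi$ in \eqref{eq:net}. Since $\bar\phi$ commutes with $G$, this network is invariant under all gauge transformations. Moreover $\bar\phi(v)$ is parallel to $v$, so $\bar f_W(x)$ is a scalar multiple of $Q_Lx$. For orthogonal links, $\bar f_W(x)=Q_L\bar v(x)$ with $\bar v$ independent of $W$, and $\bar\Ls$ is a function of $Q_L$ alone.

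\subsection{Langevin training}

Training at temperature $T\geq0$ is the diffusion on $G^{L+1}$ with generator
\begin{equation}
T\Delta-\nabla\Ls\cdot\nabla ,
\label{eq:gen}
\end{equation}
for the metric induced by the Frobenius norm. At $T=0$ it is gradient flow. We consider two initial laws. In the \emph{Haar start}, the links are independent and Haar distributed. In the \emph{equilibrated start}, this law is reweighted by $e^{-\bar\Ls(Q_L)/T}$; at $T=0$, this means that $Q_L$ is a fixed minimizer of $\bar\Ls$. The two differ only in the choice of the last link. In both, $Q_0,\dots,Q_{L-1}$ are independent and Haar distributed.

Let $p_t$ be the law at time $t$. For $T>0$ it has a smooth positive density with respect to Haar measure, also denoted $p_t$, with relative entropy $H(t)=\E\log p_t\geq0$. The free energy $\mathcal F=\E\Ls+TH$ satisfies the standard identity
\begin{equation}
\dot{\mathcal F}=-\mathcal I,\qquad \mathcal I=\E\|\nabla\Ls+T\nabla\log p_t\|^2 .
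\label{eq:diss}
\end{equation}
At $T=0$ the same holds with the terms containing $T$ omitted.

\subsection{The Gauss law}

For orthogonal links, the variables $v_\ell=Q_\ell^Th_\ell$ obey
\begin{equation}
v_0=x,\qquad v_{\ell+1}=v_\ell+aF(Q_\ell,v_\ell),\qquad f_W(x)=Q_Lv_L .
\label{eq:res}
\end{equation}
When working with the training set we stack its $P$ vectors into one, and keep the symbols $x,y,v_\ell$. The backpropagated error $\lambda_\ell=\partial\Ls/\partial v_\ell$ obeys
\begin{equation}
\lambda_L=v_L-Q_L^Ty,\qquad \lambda_\ell=\lambda_{\ell+1}+a\,\partial_vF(Q_\ell,v_\ell)^T\lambda_{\ell+1}.
\label{eq:back}
\end{equation}
From \eqref{eq:growth}, \eqref{eq:res} and \eqref{eq:back} we have, for every configuration,
\begin{equation}
|v_\ell|+|\lambda_\ell|\leq C,\qquad |v_{\ell+1}-v_\ell|+|\lambda_{\ell+1}-\lambda_\ell|\leq Ca,\qquad |\lambda_\ell|\geq c|\lambda_L| .
\label{eq:apriori}
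\end{equation}

Let $\xi_\mu$ be an orthonormal basis of antisymmetric matrices, so that $\sum_\mu\xi_\mu^2=-\frac{N-1}2$. Let $D_{\ell\mu}$ be the vector field that moves the single link $W_\ell$ along $Q_\ell e^{u\xi_\mu}Q_{\ell-1}^T$. These fields are orthonormal, and $\Delta=\sum_{\ell,\mu}D_{\ell\mu}^2$. In terms of frames, $D_{\ell\mu}$ multiplies each of $Q_\ell,\dots,Q_L$ on the right by $e^{u\xi_\mu}$.

The gradient on link $\ell$ is the \emph{electric field} $E_\ell=\sum_\mu(D_{\ell\mu}\Ls)\xi_\mu$. Since $D_{\ell\mu}-D_{\ell+1,\mu}$ rotates only $Q_\ell$, the chain rule gives
\begin{equation}
E_\ell-E_{\ell+1}=a\rho_\ell,\qquad E_L=\sum_\mu(\lambda_L\cdot\xi_\mu v_L)\,\xi_\mu ,
\label{eq:gauss}
\end{equation}
where the \emph{charge} is
\begin{equation}
\rho_\ell=\rho(Q_\ell,v_\ell,\lambda_{\ell+1}),\qquad \rho(Q,v,\lambda)=\sum_\mu\xi_\mu\,\frac{\dd}{\dd u}\Big|_{u=0}\lambda\cdot F(Qe^{u\xi_\mu},v).
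\end{equation}
Thus backpropagation is a Gauss law, sourced by the failure of $\phi$ to commute with rotations. The charge has mean zero over $Q$, by invariance of Haar measure, and $\rho(Qg,v,\lambda)=g^T\rho(Q,gv,g\lambda)g$ for $g\in G$. The invariant network has no charges. Its electric field is the same on every link, and equals the value $\bar E$ obtained from $E_L$ by replacing $v_L$ with $\bar v$.

\section{Emergence of a continuous gauge symmetry}\label{sec:sym}

At initialization, \eqref{eq:res} averages $F$ over independent frames. Training destroys this independence, and small changes in the links can move the frames by a large amount. But neighbouring frames move almost together, and this will be enough.

Let $Z$ be a closed Euclidean ball. Let $X(Q;z)$ be vector-valued and smooth, with each $z$-derivative bounded on $G\times Z$ uniformly in $L$, and with $\int X(Q;z)\,\dd Q=0$. Let $\mathcal H$ be an $L^2$-Sobolev space on $Z$, of order high enough to be an algebra and to embed in $C^1$. We scale its norm to dominate both the supremum and the Lipschitz constant. For independent Haar frames $Q^0_\ell$ write $X_\ell=X(Q^0_\ell;\cdot)$. For an interval $J$ of layers and a path $z_\ell\in Z$, set
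\begin{equation}
M_J=\max_{\text{intervals }J'\subset J}\Big\|\sum_{\ell\in J'}X_\ell\Big\|_{\mathcal H},\qquad V_J=\sum_{\ell,\ell+1\in J}|z_{\ell+1}-z_\ell| .
\end{equation}

\begin{lemma}\label{lem:sum}
We have $\E\exp\big(M_J^2/(C|J|)\big)\leq2$. Moreover, for every path with first point $z_*$ in $J$, and all unimodal weights $\chi:J\to[0,1]$,
\begin{equation}
\Big\|\sum_{\ell\in J}\chi_\ell X_\ell\Big\|_{\mathcal H}\leq M_J,\qquad \Big|\sum_{\ell\in J}\chi_\ell\big(X_\ell(z_\ell)-X_\ell(z_*)\big)\Big|\leq M_JV_J .
\end{equation}
\end{lemma}

\begin{proof}
A Hilbert-space martingale $S_j$ with $S_0=0$ and increments bounded by $B$ satisfies $\Pp(\max_{j\leq n}\|S_j\|\geq u)\leq2e^{-u^2/(2nB^2)}$ \cite[Thm.~3.5]{Pinelis}. This gives the first claim, since a sum over $J'$ is a difference of two partial sums. A unimodal $\chi$ is an average of indicators of (possibly empty) intervals, so we may take $\chi$ to be the indicator of some $J'$. The first inequality is then immediate. For the second, telescope $X_\ell(z_\ell)-X_\ell(z_*)$ along the path and exchange the sums. The step from $z_j$ to $z_{j+1}$ contributes an increment of the function $\sum_{\ell\in J',\,\ell>j}X_\ell$, whose Lipschitz constant is at most $M_J$.
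\end{proof}

The second inequality holds for all paths at once, so the path may depend on the frames in any way. We apply the lemma to the three centred functions
\begin{equation}
\begin{gathered}
X^{(1)}(Q;\tilde g,u)=\tilde g\,\big[F(Q,u)-\bar\phi(u)\big],\qquad X^{(2)}(Q;g,v,\lambda)=g^T\rho(Q,gv,g\lambda)\,g,\\
X^{(3)}(Q;z,\dot z)=\partial_zX^{(2)}(Q;z)\,\dot z ,
\end{gathered}
\end{equation}
where $g,\tilde g$ range over arbitrary matrices and the balls are large enough to contain the paths below. From now on $M_J$ is the largest of the three resulting variables.

\begin{theorem}\label{thm:sym}
Let $W^0$ be orthogonal links whose frames $Q^0_0,\dots,Q^0_{L-1}$ are independent and Haar distributed, and let $K>0$. There is a random variable $\Gamma$, depending only on $W^0$ and $K$, with $\E\Gamma^2\leq C(K)$ and the following property. For all real matrices $W$ and all inputs $x$ such that $\|Q_\ell\|$, $\|Q_\ell^{-1}\|$ and $|h_\ell(x)|$ are at most $K$ for every $\ell$,
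\begin{equation}
|f_W(x)-\bar f_W(x)|\leq\Gamma\sqrt{\delta+a},\qquad\text{where}\quad \delta^2=a\sum_\ell\|W_\ell-W^0_\ell\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Constants in this proof may depend on $K$. Write $Q_\ell=Q^0_\ell g_\ell$. Then
\begin{equation}
g_\ell-g_{\ell-1}=(Q^0_\ell)^T(W_\ell-W^0_\ell)\,Q_{\ell-1}.
\label{eq:dg}
\end{equation}
The variables $v_\ell=Q_\ell^{-1}h_\ell$, and their counterparts $\bar v_\ell$ in the invariant network, obey
\[
v_{\ell+1}=v_\ell+a\,g_\ell^{-1}F(Q^0_\ell,g_\ell v_\ell),\qquad \bar v_{\ell+1}=\bar v_\ell+a\,g_\ell^{-1}\bar\phi(g_\ell\bar v_\ell).
\]
The $v_\ell$ are bounded by hypothesis. So are the $\bar v_\ell$, since each step multiplies $\bar v_\ell$ by a scalar of modulus at most $1+\kappa a$, by \eqref{eq:growth} and Jensen's inequality. The discrete Gronwall inequality therefore gives
\begin{equation}
|f_W(x)-\bar f_W(x)|\leq Ca\max_{j\leq L}\Big|\sum_{\ell<j}X^{(1)}_\ell(z_\ell)\Big|,\qquad z_\ell=(g_\ell^{-1},g_\ell v_\ell).
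\label{eq:gronwall}
\end{equation}
Let $\sigma^2=a\sum|z_{\ell+1}-z_\ell|^2$. Then $\sigma\leq C$, and $\sigma\leq C(\delta+a)$ by \eqref{eq:dg}.

For each power of two $k\leq L$, cut $\{0,\dots,L-1\}$ into $\lceil L/k\rceil$ intervals $J$ of length at most $k$, and let $\Gamma_k^2=a\sum_JM_J^2$. By lemma~\ref{lem:sum} and independence, $\Gamma_k^2$ has mean at most $C$ and variance at most $Cak$. These variances have a bounded sum over $k$, so $\E\max_k\Gamma_k^2\leq C$. Since $a\sum_JV_J^2\leq k\sigma^2$, lemma~\ref{lem:sum} and Cauchy--Schwarz bound the right side of \eqref{eq:gronwall} by
\[
Ca\sum_JM_J(1+V_J)\leq C\,\Gamma_k\big(k^{-1/2}+k^{1/2}\sigma\big).
\]
Choose $k$ comparable to $1/(\sigma+a)$, and take $\Gamma=C\max_k\Gamma_k$.
\end{proof}

For orthogonal links and bounded inputs the hypotheses on $W$ and $x$ hold automatically. For unconstrained gradient flow from $W^0$ one has $\delta^2\leq at\,\Ls(W^0)$. Hence at any time $t\ll L$ at which the bounds by $K$ hold, such a network is still close to a scalar function times a linear map.

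We also need a version that refers to entropy in place of distance. For orthogonal links $W$, let $M(W)$ be the variable $M_{\{0,\dots,L-1\}}$ computed from the frames of $W$ itself. In \eqref{eq:gronwall} we may take $W^0=W$ and use a single interval, on which $V_J\leq C$. Treating the charges in \eqref{eq:gauss} in the same way, with $X^{(2)}$ and $g=1$, we obtain
\begin{equation}
\sup_x|f_W(x)-\bar f_W(x)|+\max_\ell\|E_\ell-\bar E\|\leq Ca\,M(W).
\label{eq:oneint}
\end{equation}
Here and below, the supremum is over $|x|\leq\max_p|x_p|$. If the law of $Q_0,\dots,Q_{L-1}$ has relative entropy at most $S$ with respect to Haar measure, then lemma~\ref{lem:sum} and the inequality $\E Y\leq S+\log\E_{\rm Haar}e^Y$ give
\begin{equation}
\E M(W)^2\leq CL(1+S).
\label{eq:ent}
\end{equation}

\section{The Yang--Mills limit}\label{sec:YM}

Give layer $\ell$ the depth coordinate $\zeta_\ell=(\ell+1)/(L+1)$, and measure time in units of $1/(L+1)$. For $-1\leq i<j\leq L$, let $U_{ij}=W_j\cdots W_{i+1}$. The rectangle of width $w=\zeta_j-\zeta_i$ and duration $\tau$ has holonomy $U_{ij}(0)^TU_{ij}(\tau)$, and Wilson loop
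\begin{equation}
\mathcal W=\frac1N\tr\big[U_{ij}(0)^TU_{ij}(\tau)\big].
\end{equation}
This is the overlap between a stack of weight matrices and the same stack at a later time.

Let $\Pp_{\rm YM}$ be the law of the links under the generator $T\Delta$ alone. Since the metric is bi-invariant, $U_{ij}$ is then a Brownian motion on $G$ with generator $Tw\Delta_G$, in the rescaled time. The cells of any rectangular grid therefore have independent holonomies, distributed by the heat kernel $e^{T\cdot\text{area}\cdot\Delta_G}$. This is the heat-kernel lattice gauge theory in temporal gauge. It is exactly the restriction to the grid of continuum two-dimensional Yang--Mills theory \cite{Migdal,Driver,Levy}, with formal action $\frac1{4T}\int\|\text{curvature}\|^2$. In particular, $\E_{\rm YM}\mathcal W=e^{-\frac{N-1}2Tw\tau}$.

\begin{theorem}\label{thm:YM}
Let $T>0$, with either start. Let $\Pp$ be the law of the links under \eqref{eq:gen} on a window of rescaled duration $\tau$, beginning at any time $t_0\geq0$. Let $\bar\Pp$ be the law with $\bar\Ls$ in place of $\Ls$. Both $\bar\Pp$ and $\Pp_{\rm YM}$ are started from $p_{t_0}$, and time is counted from $t_0$.
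\begin{itemize}
\item[(a)] The total variation distance satisfies $d_{\rm TV}(\Pp,\bar\Pp)\leq\dfrac CT\sqrt{\dfrac{(1+T)\tau}L}$.
\item[(b)] $\bar\Pp$ is Yang--Mills theory weighted by a functional of the Wilson line $Q_L$:
\[
\frac{\dd\bar\Pp}{\dd\Pp_{\rm YM}}=\exp\left\{-\frac{\bar\Ls(Q_L(\tau))-\bar\Ls(Q_L(0))}{2T}+\int_0^\tau\Big(\frac12\Delta_G\bar\Ls-\frac{\|\nabla_G\bar\Ls\|^2}{4T}\Big)(Q_L(\tau'))\,\dd\tau'\right\}.
\]
\item[(c)] For every data set, $|\bar\E\,\mathcal W|\leq\exp\big(-\frac{N-1}2\,T\,w(1-w)\,\tau\big)$. The same holds under $\Pp$, up to twice the error in (a).
\end{itemize}
\end{theorem}

The weight in (b) depends on $L$ only through $\bar v$, which converges to the time-one flow of $\dot v=\int Q^T\phi_0(Qv)\,\dd Q$. The theory thus has a continuum limit, although the exact gauge group is discrete at every finite $L$.

\begin{proof}[Proof of (a) and (b)]
The losses are bounded, so $TH(0)\leq C$ for either start. Since $\mathcal F$ decreases, $H(t)\leq C/T$ for all $t$. The map from links to frames preserves Haar measure, so \eqref{eq:oneint} and \eqref{eq:ent} give
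\[
\E\|\nabla\Ls-\nabla\bar\Ls\|^2=\E\sum_\ell\|E_\ell-\bar E\|^2\leq C(1+1/T)
\]
at all times. By Girsanov's theorem, the relative entropy of $\Pp$ with respect to $\bar\Pp$ is $1/(4T)$ times the integral of this quantity over the window, whose original duration is $\tau/(L+1)$. Pinsker's inequality gives (a).

For (b), apply Girsanov's theorem to the drift $-\nabla\bar\Ls$, and remove the stochastic integral with It\^o's formula. Every $D_{\ell\mu}$ acts on $Q_L$ in the same way, so $\Delta\bar\Ls=(L+1)\Delta_G\bar\Ls$ and $\|\nabla\bar\Ls\|^2=(L+1)\|\nabla_G\bar\Ls\|^2$. The change of time absorbs the factor $L+1$.
\end{proof}

\subsection{Wilson loops}

The data can pin the Wilson line that crosses the whole network. Part (c) says that they cannot pin any shorter one.

\begin{proof}[Proof of (c)]
Under $\bar\Pp$, write $Q_\ell(\tau)=Q_\ell(0)g_\ell(\tau)$. In the original time, the frames obey the Stratonovich equations
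\[
\dd g_\ell=g_\ell\circ\dd\omega_\ell,\qquad \dd\omega_\ell=\sum_{n\leq\ell}\big(\sqrt{2T}\,\dd B_n-\bar E(Q_L)\,\dd t\big),
\]
where the $B_n$ are independent standard Brownian motions in the antisymmetric matrices. The drift is the same on every link, so $\beta_\ell=\omega_\ell-\zeta_\ell\,\omega_L$ is driftless. It is independent of $\sum_nB_n$ and of the initial state, and hence of $\omega_L$. In the rescaled time, each component of $\beta$ has covariance $2T\,\mathsf g_{ij}\,\dd\tau$, where $\mathsf g_{ij}=\zeta_i(1-\zeta_j)$ for $i\leq j$.

We have $\mathcal W=\frac1N\tr A$, where $A=g_i^Tg_j$ obeys $\dd A=A\circ\dd\omega_j-\dd\omega_i\circ A$ and $A(0)=1$. Let $\hat A$ be the conditional expectation of $A$ given $\omega_L$ and the initial state. The It\^o integrals against $\beta$ drop out, leaving
\[
\dd\hat A=\zeta_j\,\hat A\circ\dd\omega_L-\zeta_i\,\dd\omega_L\circ\hat A-T\Big[\tfrac{N-1}2(\mathsf g_{ii}+\mathsf g_{jj})\hat A+2\mathsf g_{ij}\sum_\mu\xi_\mu\hat A\xi_\mu\Big]\dd\tau .
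\]
The first two terms preserve $\|\hat A\|$. By Cauchy--Schwarz, $|\sum_\mu\tr(\hat A^T\xi_\mu\hat A\xi_\mu)|\leq\frac{N-1}2\|\hat A\|^2$. Since $\mathsf g_{ij}\geq0$ and $\mathsf g_{ii}+\mathsf g_{jj}-2\mathsf g_{ij}=w(1-w)$, we obtain
\[
\|\hat A(\tau)\|\leq\sqrt N\,e^{-\frac{N-1}2Tw(1-w)\tau}.
\]
Finally, $|\tr\hat A|\leq\sqrt N\|\hat A\|$. The statement for $\Pp$ follows from (a) and $|\mathcal W|\leq1$.
\end{proof}

\section{Breaking of the emergent symmetry}\label{sec:break}

We now start in the equilibrium state of the invariant theory, and ask how far the true dynamics moves away from it. We measure this by
\begin{equation}
\mathcal M(t)=\E\sup_x|f_W(x)-\bar f_W(x)|\qquad\text{and}\qquad\mathcal G(t)=\mathcal F(0)-\mathcal F(t).
\end{equation}
At $T=0$, $\mathcal G$ is the mean decrease of the training loss.

The lower bound needs two hypotheses. First, the invariant network must leave something to learn. Writing $\min\bar\Ls=r^2/2$, we assume that $r$ stays bounded away from zero as $L\to\infty$. Since $\bar f_W$ preserves angles, this holds whenever the labels change the angle between two inputs. Second, the nonlinearity must be able to detect the error. We call the inputs \emph{non-degenerate} if, for every $\lambda=(\lambda_p)\neq0$, the function
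\begin{equation}
Q\mapsto\sum_p\lambda_p\cdot Q^T\phi_0(Qx_p)
\label{eq:nd}
\end{equation}
is not locally constant on $G$. In example (A), any nonzero, pairwise non-collinear inputs are non-degenerate. In example (B) with $N=2n$, almost every choice of $P\leq1+n(n-1)/2$ inputs is non-degenerate. Both facts are proved in appx.~\ref{app:nd}.

\begin{theorem}\label{thm:break}
Use the equilibrated start, and let $\Phi$ be as in \eqref{eq:Phi}. For all $t\geq0$ and $T\geq0$,
\[
\max\{\mathcal M(t),\mathcal G(t)\}\leq C\,\Phi(t,T)+CL^{-1/2}.
\]
If the inputs are non-degenerate and $r$ stays bounded away from zero, then also
\[
\min\{\mathcal M(t),\mathcal G(t)\}\geq c\,\Phi(t,T)-CL^{-1/2}.
\]
\end{theorem}

The exponents can be guessed as follows. Cut the network into blocks of $k$ layers, and rotate the frames of each block together. This moves the links by $\delta\sim1/k$. The random charges in a block add up to $a\sqrt k$, so the $L/k$ blocks lower the loss by $k^{-1/2}$. Moving this far takes a time $L\delta^2/k^{-1/2}=Lk^{-3/2}$, which gives the cube root. The entropy cost $TL/k$ stops the process when $k^{-1/2}\sim1/(TL)$.

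For the proof, observe that the Fokker--Planck equation transports $p_t$ with velocity $-(\nabla\Ls+T\nabla\log p_t)$, whose mean square is $\mathcal I$. Following this flow couples $W^0\sim p_0$ to $W\sim p_t$ in such a way that
\begin{equation}
(\E\delta^2)^{1/2}+a\leq s(t):=a+\sqrt a\int_0^t\sqrt{\mathcal I}\,\dd t' .
\label{eq:s}
\end{equation}
The key estimate, proved in appx.~\ref{app:diss}, is that the dissipation cannot be small while the links remain near their initial values.

\begin{lemma}\label{lem:diss}
Under the hypotheses of the lower bound, there are constants $c_0,s_0>0$ such that $\mathcal I(t)\geq c_0^2\,a/s(t)$ whenever $s(t)\leq s_0$ and $T\sqrt{s(t)}\leq c_0a$.
\end{lemma}

\begin{proof}[Proof of theorem~\ref{thm:break}]
Theorem~\ref{thm:sym} and \eqref{eq:s} give $\mathcal M\leq C\sqrt s$, and in particular $\mathcal M(0)\leq C\sqrt a$. Let $\mathcal B(t)$ be the increase of $\E\bar\Ls+TH$ since time zero. The equilibrated start minimizes this functional, so $\mathcal B\geq0$. For $T>0$ we have $\mathcal B=TS$, where $S$ is the relative entropy of $p_t$ with respect to $p_0$. By definition, $\mathcal G+\mathcal B$ is the increase of $\E[\bar\Ls-\Ls]$, and therefore
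\begin{equation}
\mathcal G+\mathcal B\leq C(\mathcal M+\sqrt a).
\label{eq:GB}
\end{equation}
It thus suffices to bound $\mathcal M$ from above and $\mathcal G$ from below. Note that $\mathcal G=\int_0^t\mathcal I$ is nonnegative and nondecreasing, by \eqref{eq:diss}.

\emph{Upper bound.} By Cauchy--Schwarz and \eqref{eq:GB},
\[
(s-a)^2\leq at\,\mathcal G\leq Cat\sqrt s .
\]
Hence either $s\leq2a$ or $s^{3/2}\leq Cat$, which gives $\mathcal M\leq C(at)^{1/3}+C\sqrt a$.

Next let $T>0$. The frames $Q_0,\dots,Q_{L-1}$ are Haar distributed under $p_0$, so their relative entropy at time $t$ is at most $S$. By \eqref{eq:oneint}, \eqref{eq:ent} and \eqref{eq:GB},
\[
\mathcal M^2\leq Ca(1+S)\leq Ca+C\,\frac aT\,(\mathcal M+\sqrt a),
\]
so $\mathcal M\leq Ca/T+C\sqrt a$. Finally, $\mathcal M\leq C$ by \eqref{eq:growth}.

\emph{Lower bound.} Let $s_*=\min\{s_0,(c_0a/T)^2\}$. If $s_*\leq a$, then $\Phi\leq C\sqrt a$ and there is nothing to prove. Otherwise, as long as $s\leq s_*$, lemma~\ref{lem:diss} gives
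\[
\dot s=\sqrt{a\mathcal I}\geq\frac{c_0a}{\sqrt s},\qquad \dot{\mathcal G}=\mathcal I\geq\frac{c_0\,\dot s}{\sqrt s}.
\]
Integrating, $s^{3/2}\geq c_0at$ and $\mathcal G\geq2c_0(\sqrt s-\sqrt a)$ until $s$ reaches $s_*$. Since $\mathcal G$ is nondecreasing, for all $t$ we have
\[
\mathcal G(t)\geq2c_0\Big(\min\big\{(c_0at)^{1/3},\sqrt{s_*}\big\}-\sqrt a\Big). \qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

For orthogonal networks without biases and with $a=1/L$, we have obtained the $(1+1)$-dimensional gauge theory proposed in \cite{JR}, together with its range of validity. Its plaquette action comes from the training noise, and its gauge group is continuous even though the activation acts neuron by neuron. The Yang--Mills dynamics takes place at times of order $1/L$. Under the hypotheses of theorem~\ref{thm:break}, the symmetry survives until times of order $L$, which is longer by a factor $L^2$, and it survives forever if $T\gg1/L$.

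The cube root is a nonlinear effect. At $T=0$, lemma~\ref{lem:diss} shows that the loss initially falls at a rate of order one, which would suggest a learning time of order one. But this rate comes from rotations that are coherent across the whole network, and these can gain only $L^{-1/2}$. Further progress requires rotating ever shorter blocks of layers.

Several questions remain open. We have not treated minibatch noise, which is not isotropic, or the Gaussian links of \cite{JR}, whose long products are ill-conditioned at fixed width. We have not tracked the dependence of the constants on $N$ and $P$. Theorem~\ref{thm:break} assumes the equilibrated start; we expect the same law for $\mathcal M$ from the Haar start. Biases would enlarge the class of invariant networks, and could let them learn more without breaking the symmetry.

For unconstrained weights we have proved only theorem~\ref{thm:sym}. Such a network may escape sooner by making its Wilson lines ill-conditioned, and it would be interesting to know whether this is related to the training times of order $\sqrt L$ steps measured in \cite{PSG}. Lastly, if $\bar\phi=0$, the block argument suggests that for $L^{-1}\ll a\ll L^{-1/2}$ the law becomes $\min\{(a^4L^3t)^{1/3},a^2L/T,1\}$. We leave this as a conjecture.

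\appendix

\section{Lower bound on the dissipation}\label{app:diss}

We prove lemma~\ref{lem:diss}. Use the coupling \eqref{eq:s}, write $Q_\ell=Q^0_\ell g_\ell$, and let $z_\ell=(g_\ell,v_\ell,\lambda_{\ell+1})$. Then $\rho_\ell=X^{(2)}_\ell(z_\ell)$. By \eqref{eq:apriori} and \eqref{eq:dg},
\begin{equation}
\E\sum_\ell|z_{\ell+1}-z_\ell|^2\leq CLs^2 .
\label{eq:path}
\end{equation}

\subsection*{Variance of the charge}

Non-degeneracy says that $\int\|\rho(Q,x,\lambda)\|^2\dd Q$, formed with $\phi_0$, is a positive definite quadratic form in $\lambda$. By continuity, this remains true uniformly for large $L$ when $\phi_0$ is replaced by $\phi$, and $x$ by any $v$ with $|v-x|\leq\theta$, for some $\theta>0$. By \eqref{eq:apriori} there is a constant $\epsilon\in(0,1)$ such that $|v_\ell-x|\leq\theta$ for $\ell<\epsilon L$.

Let $\mathcal A$ be the event $|\lambda_L|\geq r/2$. We have $|\lambda_L|=\sqrt{2\Ls}\geq r-\sqrt P\sup_x|f_W-\bar f_W|$ and $\mathcal M\leq C\sqrt s$. So $\Pp(\mathcal A)\geq7/8$ if $s_0$ is small. On $\mathcal A$, the points $z_\ell$ with $\ell<\epsilon L$ lie in a fixed set
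\[
Z_0=\{(g,v,\lambda):\ g\in G,\ |v-x|\leq\theta,\ c\leq|\lambda|\leq C\}.
\]
There is a constant $\gamma>0$ with $\int\|X^{(2)}(Q;z)\|^2\dd Q\geq\gamma$ for all $z\in Z_0$.

\subsection*{Blocks and cells}

A \emph{block} is an interval $b=\{i,\dots,i+k-1\}$ of even length $k$. It carries the tent weights $\chi_{i-1+j}=\frac2k\min(j,k-j)$ for $0\leq j\leq k$, which satisfy $\sum\chi_\ell^2\geq k/3$. Define
\[
Y_b=k^{-1/2}\sum_{\ell\in b}\chi_\ell\,\rho_\ell,\qquad Y^0_b(z)=k^{-1/2}\sum_{\ell\in b}\chi_\ell\,X^{(2)}_\ell(z).
\]
Then $\E\|Y^0_b(z)\|^2\geq\gamma/3$ on $Z_0$, and $\E\|Y^0_b\|_{\mathcal H}^4\leq C$ by lemma~\ref{lem:sum}.

A \emph{cell} $J$ is a union of $m$ consecutive blocks. Call it \emph{good} if
\[
\inf_{z\in Z_0}\frac1m\sum_{b\subset J}\|Y^0_b(z)\|^2\geq\frac\gamma6\qquad\text{and}\qquad M_J\leq m\sqrt k .
\]
The functions $z\mapsto\|Y^0_b(z)\|^2$ are independent and identically distributed. They have bounded second moments in $\mathcal H$, because $\mathcal H$ is an algebra. Their average over a cell therefore differs from its mean by at most $C/m$ in mean square, in the norm of $\mathcal H$ and hence in the supremum norm. Also $\E M_J^2\leq Cmk$. So a cell fails to be good with probability at most $C/m$, uniformly in $k$. Fix $m$ to make this at most $1/8$.

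Let $\eta\leq\epsilon/m$ be a small constant, take $s_0\leq\eta/4$, and choose an even $k$ with $\eta/(2s)\leq k\leq\eta/s$. Since $s\geq a$, we have $mk\leq\epsilon L$. The first $\epsilon L$ layers thus contain $n\geq\epsilon L/(2mk)$ disjoint cells. By \eqref{eq:path} and Cauchy--Schwarz,
\begin{equation}
\frac1n\sum_J\E V_J^2\leq\frac{mk}n\,CLs^2\leq Cm^2\eta^2 .
\label{eq:V}
\end{equation}
Call a cell \emph{slow} if $V_J\leq\sqrt{\gamma/24}/m$. Fix $\eta$ so small that the probability of not being slow, averaged over cells, is at most $1/8$. From now on, constants may depend on $m$ and $\eta$.

Suppose that $\mathcal A$ holds and that $J$ is good and slow, and let $z_*$ be the first point of the path in $J$. Some block of $J$ has $\|Y^0_b(z_*)\|\geq\sqrt{\gamma/6}$. By lemma~\ref{lem:sum},
\[
\|Y_b-Y^0_b(z_*)\|\leq k^{-1/2}M_JV_J\leq\sqrt{\gamma/24},
\]
so $\|Y_b\|\geq\sqrt{\gamma/24}$. Averaged over cells, this happens with probability at least $5/8$. Writing $Y_b=\sum_\mu Y_{b\mu}\xi_\mu$, and summing over the $mn$ blocks, we conclude that
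\begin{equation}
\E\sum_{b,\mu}Y_{b\mu}\tanh Y_{b\mu}\geq cn .
\label{eq:force}
\end{equation}

\subsection*{Integration by parts}

Consider the vector fields $\partial_{b\mu}=\sum_{\ell\in b}(\chi_\ell-\chi_{\ell-1})D_{\ell\mu}$. They are mutually orthogonal, with squared norm $4/k$. Each generates the flow $Q_\ell\mapsto Q_\ell e^{u\chi_\ell\xi_\mu}$ for $\ell\in b$, with all other frames fixed. This flow preserves Haar measure, so $\partial_{b\mu}$ has no divergence. By the Gauss law \eqref{eq:gauss}, $\partial_{b\mu}\Ls=a\sqrt k\,Y_{b\mu}$.

We next bound $\partial_{b\mu}Y_{b\mu}$. Let a dot denote the derivative along this flow, with $Q^0$ held fixed. Then
\[
\dot Y_b=k^{-1/2}\sum_{\ell\in b}\chi_\ell\,X^{(3)}_\ell(z_\ell,\dot z_\ell),\qquad \dot z_\ell=(\chi_\ell\,g_\ell\xi_\mu,\ \dot v_\ell,\ \dot\lambda_{\ell+1}).
\]
Differentiating \eqref{eq:res} and \eqref{eq:back}, with $\dot v_0=0$ and $\dot\lambda_L=\dot v_L$, shows that $\dot v_\ell$ and $\dot\lambda_\ell$ are bounded and have increments $O(a)$. The path $(z_\ell,\dot z_\ell)$ is therefore bounded, with variation at most $C(1+V_b)$ on $b$. Lemma~\ref{lem:sum} gives $\|\dot Y_b\|\leq Ck^{-1/2}M_b(1+V_b)$. By Cauchy--Schwarz and \eqref{eq:V},
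\begin{equation}
\E\sum_{b,\mu}|\partial_{b\mu}Y_{b\mu}|\leq Cn .
\label{eq:hess}
\end{equation}

Now take the vector field $\Xi=\sum_{b,\mu}\tanh(Y_{b\mu})\,\partial_{b\mu}$, which depends only on $W$. It satisfies $\|\Xi\|^2\leq Cn/k$, and $\E|\mathrm{div}\,\Xi|\leq Cn$ by \eqref{eq:hess}. Cauchy--Schwarz, integration by parts and \eqref{eq:force} give
\[
C\sqrt{\mathcal I\,n/k}\ \geq\ \E\big[\Xi\cdot(\nabla\Ls+T\nabla\log p_t)\big]=\E\big[\Xi\cdot\nabla\Ls-T\,\mathrm{div}\,\Xi\big]\ \geq\ c\,a\sqrt k\,n-CTn .
\]
At $T=0$ the terms containing $T$ are absent. Since $k\geq\eta/(2s)$, the condition $T\sqrt s\leq c_0a$ with $c_0$ small makes the last term at most half of the one before it. Hence $\mathcal I\geq c\,a^2k^2n\geq c\,ak\geq c\,a/s$. Decreasing $c_0$ if necessary completes the proof. \qed

\section{Non-degenerate inputs}\label{app:nd}

Let $\Psi(q)=\sum_p(q\cdot\lambda_p)\,\phi_0(q\cdot x_p)$. The function \eqref{eq:nd} is the sum of $\Psi$ over the rows of $Q$. Suppose that it is locally constant. Rotating two rows shows that, for all orthonormal $e_1,e_2$,
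\begin{equation}
\Psi(q_\vartheta)+\Psi(q_{\vartheta+\pi/2})\ \text{ is independent of }\vartheta,\qquad q_\vartheta=e_1\cos\vartheta+e_2\sin\vartheta .
\label{eq:rows}
\end{equation}
We show that this forces $\lambda=0$.

\subsection*{Example (A)}

Suppose that $\lambda_1\neq0$. Take $e_2=x_1/|x_1|$, and let $e_1$ be a generic unit vector orthogonal to it. Continue \eqref{eq:rows} meromorphically to $\vartheta=i\sigma$, where $|x_1|\sinh\sigma=\pi/2$. There $q_\vartheta\cdot x_1=i\pi/2$ is a pole of $\tanh$, and its coefficient $q_\vartheta\cdot\lambda_1$ is nonzero for generic $e_1$.

No other term has a pole at this point. For $p\neq1$, the real part of $q_\vartheta\cdot x_p$ is $(e_1\cdot x_p)\cosh\sigma$, which is generically nonzero because $x_p$ is not parallel to $x_1$. For every $p$, the imaginary part of $q_{\vartheta+\pi/2}\cdot x_p$ is $-(e_1\cdot x_p)\sinh\sigma$, which generically avoids $\pi/2+\pi\mathbb Z$ because $N\geq3$. The uncancelled pole contradicts \eqref{eq:rows}.

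\subsection*{Example (B)}

Now $\Psi$ is a homogeneous quartic. The coefficient of $e^{4i\vartheta}$ in \eqref{eq:rows} is $\Psi(e_1-ie_2)/8$, so $\Psi$ vanishes on every complex vector with $q\cdot q=0$. Take $q=(\nu,i\nu)$ with $\nu\in\mathbb C^n$. Writing $\hat x=x'+ix''$ for $x=(x',x'')\in\mathbb R^{2n}$, we get
\[
\sum_p(\nu\cdot\hat\lambda_p)(\nu\cdot\hat x_p)^3=0\qquad\text{for all }\nu .
\]
Fourth powers of linear forms span the quartic forms on $\mathbb C^n$. Hence $\sum_p\hat\lambda_p\cdot\nabla\Theta(\hat x_p)=0$ for every quartic form $\Theta$.

Fix $p$. The quadratic forms with zero gradient at $\hat x_p$ make up a space of dimension $n(n-1)/2\geq P-1$. For generic inputs, they can therefore take arbitrary values at the other $P-1$ points. So for each $\nu$ there is a quadratic form that vanishes at those points and has gradient $\nu$ at $\hat x_p$. Let $\Theta$ be its square. By Euler's identity, $\nabla\Theta(\hat x_p)=(\nu\cdot\hat x_p)\,\nu$, while $\nabla\Theta$ vanishes at the other points. Thus $(\nu\cdot\hat x_p)(\nu\cdot\hat\lambda_p)=0$ for all $\nu$, and $\lambda_p=0$.

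\end{document}
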